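# The Sharp Scaling Parameter for Distributed Maximum Correntropy Gradient Descent with the Gaussian Kernel on the Sphere

Claude

*Autonomous unpublished manuscript*

**Abstract:** Distributed kernel gradient descent for the Maximum Correntropy Criterion (MCC) is known to match the least squares rate when its scaling parameter $\sigma$ grows like a power of the sample size $N$. We determine how far this requirement can be lowered for a fixed Gaussian kernel on a sphere. We assume uniform inputs, at most $\sqrt N$ machines, $\sigma$ above a fixed constant, and independent noise with a nonnegative characteristic function. The noise needs no moments when $\sigma=N^{o(1)}$ and is assumed bounded otherwise. For regularity $r>1$ and the usual stopping time, there is a sharp threshold at $\log\sigma\sim c\,(\log N/\log\log N)^{1-1/r}$, with an explicit constant $c$. Thus, a subpolynomial $\sigma$ suffices, but no power of $\log N$ does. We also find the exact exponent of the number of iterations needed below the threshold, and the resulting loss in the kernel norm.

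**Keywords:** maximum correntropy criterion; distributed method; Gaussian kernel; scaling parameter; lower bound

## 1. Introduction

The divide-and-conquer method reduces the cost of kernel regression by training on disjoint blocks of data and averaging the outputs. For the least squares loss, it preserves the learning rates of kernel ridge regression [1] and gradient descent [2] if the blocks are not too small. With heavy-tailed noise, a common replacement for that loss is the loss induced by correntropy,
$$\phi_\sigma(u)=\sigma^2\left(1-\exp\left\{-\frac{u^2}{2\sigma^2}\right\}\right).$$
Since $|\phi_\sigma'|\le\sigma$, the scaling parameter limits the influence of each observation, and robustness calls for a small $\sigma$.

Let $K$ be a Mercer kernel on $\mathcal X$ with reproducing kernel Hilbert space $(\mathcal H_K,\|\cdot\|_K)$, and write $K_x=K(x,\cdot)$. We study the algorithm of Xie, Hu, Wang and Wang [3].

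**Definition 1.** *Let $\eta_t=\eta t^{-\theta}$ with $0<\eta\le1$ and $0\le\theta<1$. Split an i.i.d. sample $D=\{(x_i,y_i)\}_{i=1}^N$, independently of its values, into subsets $D_1,\dots,D_m$ of size $n=N/m$. Starting from $f_{1,D_l}=0$, compute*
$$f_{t+1,D_l}=f_{t,D_l}+\frac{\eta_t}{n}\sum_{(x,y)\in D_l}\phi_\sigma'\big(y-f_{t,D_l}(x)\big)K_x .$$
*The output after $T$ iterations is $\bar f_{T+1,D}=\frac1m\sum_{l=1}^m f_{T+1,D_l}$.*

For bounded outputs, regularity $r>1/2$ and capacity index $s$, the rate $N^{-r/(2r+s)}$ is obtained in [3] under a restriction on $m$ and the condition
$$\sigma\ge N^{\frac{r/2+5/4}{2r+s}}.\tag{1}$$
That paper asks what happens for a moderate or constant $\sigma$. It also singles out the Gaussian kernel, for which $s$ can be arbitrarily small.

We find the smallest growth of $\sigma$ that preserves this rate for the Gaussian kernel on a sphere, under the input and noise assumptions of Section 2. In this model, the target minimizes the expected loss for every $\sigma$. Nevertheless, when $r>1$, the parameter must grow faster than every power of $\log N$, although it may grow more slowly than every power of $N$. The lower bound holds even without noise and on one machine.

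## 2. Assumptions and Main Results

Let $\mathcal X=\mathbb S^d\subset\mathbb R^{d+1}$ with $d\ge1$, let $\rho_{\mathcal X}$ be the uniform distribution, and let
$$K(x,x')=\exp\{-a|x-x'|^2\},\qquad a>0\text{ fixed}.$$
Write $\|\cdot\|$ for the norm of $L^2_{\rho_{\mathcal X}}$ and $L_Kf=\int f(x)K_x\,d\rho_{\mathcal X}(x)$. The capacity condition $\operatorname{Trace}((L_K+\lambda I)^{-1}L_K)\le C\lambda^{-s}$ of [3] holds for every $0<s\le1$. The data follow the model
$$Y=f_\rho(X)+\xi,\qquad f_\rho\in\mathcal F:=\{L_K^rh:\|h\|\le R\},\quad r>\tfrac12,\ R>0.$$

The noise $\xi$ is independent of $X$, and its characteristic function $\chi$ is real and nonnegative. Examples include centered Gaussian, Laplace and symmetric stable laws, their mixtures, and the difference of any two i.i.d. variables. For bounded $\xi$, the model satisfies all the distributional assumptions of [3].

Throughout, $\sigma=\sigma_N\ge\sigma_0$, where $\sigma_0\ge4$ is a sufficiently large constant depending only on $d,a,r,R$ and the law of $\xi$. In statements involving the sample, we also assume that
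$$m\le\sqrt N,\qquad\text{and either }\xi\text{ is bounded or }\log\sigma_N=o(\log N).\tag{2}$$
This range of $m$ contains the range in [3] for large $N$.

**Theorem 1.** *Assume (2), fix $0<s\le1$, and take $T=\lceil N^{\frac1{(2r+s)(1-\theta)}}\rceil$. For $r>1$, put*
$$\Lambda_N=r\,a^{1/r}\left(\frac{\log N}{e\,(2r+s)\log\log N}\right)^{1-1/r}.$$

*(i) Suppose that $\frac12<r\le1$, or that $r>1$ and $\liminf(\log\sigma_N)/\Lambda_N>1$. Then there is a constant $C$ such that, for all large $N$ and every $f_\rho\in\mathcal F$, with confidence $1-N^{-2}$,*
$$\|\bar f_{T+1,D}-f_\rho\|\le CN^{-\frac r{2r+s}}.$$

*(ii) Suppose that $r>1$ and $\limsup(\log\sigma_N)/\Lambda_N<1$. Then there is $c>0$ such that, for every large $N$, some $f_\rho\in\mathcal F$ satisfies, with confidence $1-N^{-2}$,*
$$\|\bar f_{T+1,D}-f_\rho\|\ge N^{-\frac r{2r+s}}\exp\left\{\frac{c\log N}{\log\log N}\right\}.\tag{3}$$

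**Remark 1.** *The threshold does not depend on $d$, $R$ or the noise law. Part (i) applies to Cauchy noise, for example, with $\sigma_N=\exp(2\Lambda_N)$. Part (ii) shows that, for $r>1$, condition (1) cannot be replaced by a constant or polylogarithmic lower bound on $\sigma$.*

Theorem 1 comes from an exact estimate for the data-free MCC iteration
$$f_1=0,\qquad f_{t+1}=f_t+\eta_tL_K\psi(f_\rho-f_t),\qquad \psi(u):=\mathbb E\,\phi_\sigma'(u+\xi).\tag{4}$$
Let $\tau_t=1+\sum_{i<t}\eta_i$ and $\tau=\tau_{T+1}$. Define $\ell>ea$ by $(\ell/(ea))^\ell=\tau$, so that $\ell\sim\log\tau/\log\log\tau$. For $r>1$, put
$$\Lambda=ra\Big(\frac{\ell}{ea}\Big)^{1-1/r},\qquad H=r\ell\,\max\Big\{0,\ \log\frac{\Lambda}{\log\sigma}\Big\}.$$

**Theorem 2.** *Let $r>1$. As $\tau\to\infty$, uniformly over $\sigma\ge\sigma_0$ and over all step sizes $\eta_t\in(0,1]$,*
$$\sup_{f_\rho\in\mathcal F}\|f_{T+1}-f_\rho\|=\tau^{-r}\exp\{H+o(H+\ell)\}.$$

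This also describes other stopping times. We say that an error has *worst-case exponent $\gamma$* if two conditions hold with probability tending to one: it is at most $N^{-\gamma+o(1)}$ for each target, uniformly over $\mathcal F$, and it is at least $N^{-\gamma-o(1)}$ along some sequence of targets in $\mathcal F$.

**Corollary 1.** *Let $r>1$, $m\le\sqrt N$, $\theta=0$ and $T=\lceil N^\beta\rceil$ with $\beta>0$. Suppose that $\log\sigma_N=(\log N)^{\alpha+o(1)}$ with $0\le\alpha<1$, and put*
$$r_\alpha=\min\{r,\ 1+r\alpha\}.$$

*(i) If $\beta<1/(2r_\alpha)$, the $L^2$ error has worst-case exponent $\beta r_\alpha$. Otherwise, it is at most $N^{-1/2+o(1)}$ with confidence $1-N^{-2}$, for every $f_\rho\in\mathcal F$.*

*(ii) Suppose also that $\xi$ is not almost surely zero and that $m\le N^{1/2-\epsilon}$ for some $\epsilon>0$. Then the error in $\mathcal H_K$ has worst-case exponent $\min\{\beta(r_\alpha-\frac12),\frac{1-\beta}2\}$. Its maximum over $\beta$ is $\frac12-\frac1{4r_\alpha}$.*

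Finally, the failure below the threshold occurs for a single distribution.

**Corollary 2.** *Under the assumptions of Theorem 1(ii), there are $c>0$ and one target $f_\rho\in\mathcal F$, independent of $N$, such that almost surely (3) holds for infinitely many $N$.*

## 3. Discussion and Conclusions

Earlier analyses of robust kernel gradient descent [3–5] compare it with least squares and control the difference by taking $\sigma$ polynomial in $N$. The closest recent result is due to Meng, Mao and Guo [5]. For the correntropy loss, they require $\sigma\ge N^{(r/2+1)/(2r+s)}$, and their confidence bound allows $m\le N^{(2r+s-1)/(4r+2s)}$ up to logarithms. Those results cover general kernels and general bounded outputs. Our upper bound concerns a narrower model, in which it needs only a subpolynomial $\sigma$ and allows more machines. Our lower bound limits any improvement of the general results.

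Feng and Ying [6] showed that the global empirical minimizer attains fast rates with a fixed $\sigma$ under mixtures of symmetric stable noise. The obstruction found here comes from the iteration. Least squares gradient descent has bias $O(\tau^{-r})$ for every $r$ [7]. In our model, MCC with a constant $\sigma$ has worst-case bias $\tau^{-1+o(1)}$ for every $r>1$, which is the saturation level of kernel ridge regression [8]. The index $r_\alpha$ interpolates between these two behaviors.

The mechanism is a transfer between frequencies. While a spherical harmonic of degree $j$ is being learned, the $q$-th Taylor term of $\phi_\sigma'$ creates an error of degree $qj$. If $qj$ slightly exceeds $\ell$, the remaining iterations are too few to remove it. The worst choice is $j\approx(\log\sigma)/r$, so $q\approx\ell/j$ tends to infinity. For this reason, the proof has to use the whole Taylor series of the loss.

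Several tools are borrowed. The Fourier treatment of the noise follows [6]. Exponential frequency weights, and norms that take the supremum in time inside the frequency sum, come from fluid mechanics [9,10]. Isolating one term of a power series expansion of the solution is a standard way to prove ill-posedness of dispersive equations [11]. The separation of first and second order sampling errors follows [1–3].

For the Gaussian kernel, $N^{-r/(2r+s)}$ is the rate guaranteed by [3] at its stopping time, and it is slower than the nearly parametric rate available with more iterations. Corollary 1 gives the price of a small $\sigma$ when the stopping time is free. With a constant $\sigma$, the nearly parametric $L^2$ rate takes $N^{1/2+o(1)}$ iterations instead of $N^{1/(2r)+o(1)}$. In $\mathcal H_K$, no choice of $\beta$ repairs the loss: the best exponent falls from $\frac12-\frac1{4r}$ to $\frac14$.

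Our results are asymptotic. They do not decide the critical case $\log\sigma_N\sim\Lambda_N$ of Theorem 1, and they do not cover $\sigma<\sigma_0$, asymmetric noise or other input distributions. We do not claim that the restriction $m\le\sqrt N$ is sharp.

## 4. Proofs of Main Results

Constants $C,c>0$ may depend on the fixed parameters, but not on $N,T,\sigma$ or $f_\rho$. In Sections 4.1–4.3, the step sizes are arbitrary numbers in $(0,1]$, and functions may be complex valued.

### 4.1. Preliminaries

Let $P_k$ be the projection onto the spherical harmonics of degree $k$, a space of dimension $d_k\le2(k+1)^{d-1}$. On this space, $L_K$ has the eigenvalue [12]
$$\mu_k=e^{-2a}\,\Gamma\Big(\frac{d+1}2\Big)\sum_{i\ge0}\frac{a^{k+2i}}{i!\,\Gamma(k+i+\frac{d+1}2)}\in(0,1].$$
Termwise comparison and Stirling's formula give, for $k\ge1$,
$$\frac{\mu_k}{\mu_{k-1}}\le\frac ak,\qquad c\,k^{-C}\Big(\frac{ea}k\Big)^k\le\mu_k\le\frac{a^k}{k!}\le\Big(\frac{ea}k\Big)^k.\tag{5}$$
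In particular, $\tau\mu_k\le1$ for $k\ge\ell$, and $\tau\mu_k\le\frac12$ for $k\ge\ell+1$ when $\tau$ is large. The addition formula gives $\|P_kf\|_\infty\le\sqrt{d_k}\|P_kf\|$ and $\|P_kK_x\|=\mu_k\sqrt{d_k}$.

**Lemma 1.** *The function $\psi$ is entire, with $\psi(u)=\sum_{q\text{ odd}}c_qu^q$ and real coefficients. For $\sigma\ge\sigma_0$ and odd $l\le q$,*
$$\tfrac12\le c_1\le1,\qquad\frac{\sigma^{1-q}}{2\,q!}\le|c_q|\le\sigma^{1-q},\qquad|c_l|\le(q\sigma)^{q-l}|c_q|.$$

**Proof.** For a standard normal variable $Z$, we have $\phi_\sigma'(u)=\sigma\mathbb E[Z\sin(Zu/\sigma)]$. Hence $\psi(u)=\sigma\mathbb E[Z\chi(Z/\sigma)\sin(Zu/\sigma)]$ is entire, and
$$c_q=(-1)^{(q-1)/2}\sigma^{1-q}M_q/q!,\qquad M_q=\mathbb E[Z^{q+1}\chi(Z/\sigma)]\le q!.$$
As $\sigma\to\infty$, we have $M_1\to1$ and $M_3\to3$. Thus $\frac12\le M_1\le M_3$ for $\sigma\ge\sigma_0$. Since $\chi\ge0$, the Cauchy–Schwarz inequality gives $M_q^2\le M_{q-2}M_{q+2}$. Therefore $M_q$ is nondecreasing, and all three claims follow. □

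Write $Q(u)=\psi(u)-c_1u$ and $\pi_i^t(\mu)=\prod_{l=i}^t(1-c_1\eta_l\mu)$, with empty products equal to one. For a sequence of functions $v=(v_t)$, define
$$(\mathcal Sv)_1=0,\qquad(\mathcal Sv)_{t+1}=\sum_{i=1}^t\eta_i\pi_{i+1}^t(L_K)v_i.$$
By (4), the error $u_t=f_\rho-f_t$ satisfies $u_1=f_\rho$ and
$$u_{t+1}=u_t-\eta_tL_K\psi(u_t)=\pi_1^t(L_K)u_1-\big(\mathcal SL_KQ(u)\big)_{t+1}.\tag{6}$$
We also use (6) for complex continuous $u_1$. Each $u_t$ is then an entire function of $u_1$.

For $0<\mu\le1$, we have $0\le\pi_i^t(\mu)\le e^{-\mu(\tau_{t+1}-\tau_i)/2}$. Telescoping gives
$$\sum_{i\le t}\eta_i\mu\,\pi_{i+1}^t(\mu)\le\min\{2,\mu\tau_{t+1}\},\qquad\sum_{t\ge i}\eta_t\mu\,\pi_i^{t-1}(\mu)\le2.\tag{7}$$
Given $t$, call an index $i\le t$ *early* if $\tau_{i+1}\le\tau_{t+1}/2$, and *late* otherwise. Since $\tau_{i+1}\le2\tau_i$,
$$\pi_{i+1}^t(\mu)\le e^{-\mu\tau_{t+1}/4}\ \text{ for early }i,\qquad\tau_i\ge\tau_{t+1}/4\ \text{ for late }i.\tag{8}$$
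Comparison with integrals gives $\sum_{i\le t}\eta_i\tau_i^{-1/2}\le3\tau_{t+1}^{1/2}$ and $\sum_i\eta_i\tau_i^{-3/2}\le6$.

Put $\omega_k=2^{d+3}(k+1)^{d+1}$. For $w\ge1$ and $\gamma\ge0$, define
$$|f|_w=\sum_k\omega_kw^k\|P_kf\|,\qquad[v]_{w,\gamma}=\sum_k\omega_kw^k\max_{t\le T+1}\tau_t^\gamma\|P_kv_t\|.$$
Note that $\|f\|_\infty\le|f|_1$. Applying $y^k/k!\le(1+\epsilon)^{-k}e^{(1+\epsilon)y}$ with $y=aw^{1/b}$, we obtain from (5), for all $b,\epsilon>0$,
$$\sum_k\omega_kw^k\mu_k^b\le C_{b,\epsilon}\exp\{(1+\epsilon)\,b\,a\,w^{1/b}\}.\tag{9}$$

**Lemma 2.** *For pointwise products, $[vv']_{w,\gamma+\gamma'}\le[v]_{w,\gamma}[v']_{w,\gamma'}$. Moreover, $[\mathcal SL_Kv]_{w,\gamma}\le9[v]_{w,\gamma}$ for $\gamma\in\{0,\frac12\}$.*

**Proof.** Let $f,g$ be harmonics of degrees $j\le l$. Then $P_k(fg)=0$ unless $l-j\le k\le l+j$, and $\|P_k(fg)\|\le\sqrt{d_j}\|f\|\|g\|$. The first claim follows from
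$$\sqrt{d_j}\sum_{k=l-j}^{l+j}\omega_kw^k\le\sqrt{d_j}\,(2j+1)\,2^{d+1}\omega_lw^{j+l}\le\omega_j\omega_lw^{j+l}.$$
For $\gamma=0$, the second claim follows from (7). For $\gamma=\frac12$, separate the late and early indices to get
$$\tau_{t+1}^{1/2}\sum_{i\le t}\eta_i\mu\,\pi_{i+1}^t(\mu)\tau_i^{-1/2}\le4+3\mu\tau_{t+1}e^{-\mu\tau_{t+1}/4}\le9.\qquad\square$$

**Lemma 3.** *Let $G$ be entire and real on $\mathbb R$, with $|G(z)|\le M$ for $|z|\le\varrho$, where $\varrho\ge2$. If $E\subset[-1,1]$ has measure at least $\frac12$, then for every integer $\nu\ge1$,*
$$\max_{|z|\le1}|G(z)|\le48^\nu\Big(\sup_E|G|+2M\varrho^{-\nu}\Big).$$

**Proof.** By Cauchy's estimates, the Taylor polynomial $p$ of degree $\nu$ differs from $G$ by at most $M\varrho^{-\nu}$ on the unit disc. The Remez and Bernstein inequalities [13] state that
$$\max_{[-1,1]}|p|\le(8/|E|)^\nu\sup_E|p|,\qquad\max_{|z|\le1}|p|\le(1+\sqrt2)^\nu\max_{[-1,1]}|p|.$$
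Combining these bounds proves the claim. □

### 4.2. Upper Bound for the Learning Sequence

**Lemma 4.** *If $|u_1|_w\le\sigma/12$, the solution of (6) satisfies*
$$[u]_{w,0}\le2|u_1|_w,\qquad[u]_{w,1/2}\le C|L_K^{-1/2}u_1|_w,\qquad[Q(u)]_{w,3/2}\le C|L_K^{-1/2}u_1|_w^3.$$

**Proof.** Whenever $[u]_{w,0}\le\sigma/6$, Lemmas 1 and 2 give
$$[Q(u)]_{w,\gamma}\le2\sigma^{-2}[u]_{w,0}^2[u]_{w,\gamma}\le\tfrac1{18}[u]_{w,\gamma},\qquad[Q(u)]_{w,3/2}\le2\sigma^{-2}[u]_{w,1/2}^3.$$
The right side of (6) involves only $u_1,\dots,u_t$. Hence, if the first claim holds with the maxima restricted to times up to $t$, then up to time $t+1$ we have $[u]_{w,0}\le|u_1|_w+\frac9{18}\cdot2|u_1|_w$. This proves the first claim by induction.

Next, $\tau_{t+1}^{1/2}\pi_1^t(\mu)\le C\mu^{-1/2}$, so
$$[u]_{w,1/2}\le C|L_K^{-1/2}u_1|_w+\tfrac12[u]_{w,1/2}.$$
The left side is finite because $T$ is finite. The other two claims follow. □

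**Proposition 1.** *For $f_\rho\in\mathcal F$, put*
$$J_k=\sum_{i\le T}\eta_i\|P_kQ(u_i)\|,\qquad\Sigma=\sum_k\min\{\tau,\mu_k^{-1}\}^{r-1}J_k.$$
*Then $\tau^r\|u_{T+1}\|\le C(1+\Sigma)$. If $r\le1$, then $\Sigma\le C$. If $r>1$, then $\Sigma\le e^{H+o(H+\ell)}$, and $\Sigma\le C_\delta$ for large $\tau$ whenever $\log\sigma\ge(1+\delta)\Lambda$ with $\delta>0$ fixed.*

**Proof.** Call $w\ge1$ *admissible* if $R\sum_k\omega_kw^k\mu_k^r\le\sigma/12$. The value $w=1$ is admissible by the choice of $\sigma_0$. Since $\|P_kf_\rho\|\le R\mu_k^r$, Lemma 4 and (9) show that every admissible $w$ satisfies
$$\sum_kw^kJ_k\le6[Q(u)]_{w,3/2}\le C\exp\{Cw^{1/(r-1/2)}\}.\tag{10}$$

Lemma 4 with $w=1$ also gives $\|u_i\|_\infty\le\min\{\sigma/6,C\tau_i^{-1/2}\}$. Therefore $\|Q(u_i)\|\le C\sigma^{-2}\tau_i^{-1}\|u_i\|$.

Let $A=\max_{t\le T+1}\tau_t^r\|u_t\|$, and multiply (6) by $\tau_{t+1}^r$. The term containing $u_1$ has norm at most $CR$. By (8), the late indices contribute at most $C\sigma^{-2}A$, and the early indices contribute at most
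$$\sum_k\tau_{t+1}^r\mu_ke^{-\mu_k\tau_{t+1}/4}J_k\le C\sum_k\mu_k\min\{\tau,\mu_k^{-1}\}^rJ_k\le C\Sigma.$$
For large $\sigma_0$, the late terms can be absorbed, which gives $A\le C(1+\Sigma)$. If $r\le1$, then (10) with $w=1$ gives $\Sigma\le C$.

Now let $r>1$ and fix $\epsilon>0$. Put $W=(\log\sigma/(ra))^r$. By (9), there is $\sigma_\epsilon$ such that, for $\sigma\ge\sigma_\epsilon$, we have $e^{-\epsilon}W\ge1$ and every $w\in[1,e^{-\epsilon}W]$ is admissible.

If $\sigma<\sigma_\epsilon$, then $H\sim(r-1)\log\tau$, and (10) with $w=1$ gives $\Sigma\le C\tau^{r-1}=e^{H+o(H)}$.

If $\sigma\ge\sigma_\epsilon$, define, for real $k\in[ea,\ell]$,
$$v_k=\Big(\frac k{ea}\Big)^{r-1},\qquad w_k=\min\{e^\epsilon v_k,e^{-\epsilon}W\},\qquad\vartheta=\max\Big\{e^{-\epsilon},\ e^\epsilon\Big(\frac\Lambda{\log\sigma}\Big)^r\Big\}.$$
Each $w_k$ is admissible. Since $v_\ell=(\Lambda/(ra))^r$, we have $v_k/w_k\le\vartheta$. With $w=w_k$, the right side of (10) is at most $C\exp(Ck^b)$, where $b=\frac{r-1}{r-1/2}<1$.

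For $ea\le k\le\ell$, use (10) with $w=w_k$ and the bound $\mu_k^{1-r}\le Ck^Cv_k^k$ from (5). For all $k>\ell$ together, use $w=w_\ell$ and $\tau^{r-1}=v_\ell^\ell$. For $k<ea$, use $w=1$. This yields
$$\Sigma\le C+C\sum_{ea\le k\le\ell}e^{Ck^b}\vartheta^k+Ce^{C\ell^b}\vartheta^\ell.$$
The right side is at most $e^{H+\epsilon\ell+o(\ell)}$, and $\epsilon$ is arbitrary. If $\log\sigma\ge(1+\delta)\Lambda$, choose $\epsilon$ with $e^{2\epsilon}\le(1+\delta)^r$. Then $\sigma\ge\sigma_\epsilon$ for large $\tau$, and $\vartheta=e^{-\epsilon}$, so the right side is bounded. □

### 4.3. Lower Bound for the Learning Sequence

Let $\zeta(x)=x^{(1)}+\mathrm ix^{(2)}$, where $x^{(1)},x^{(2)}$ are the first two coordinates. Each power $\zeta^k$ is a spherical harmonic of degree $k$ with $\|\zeta^k\|_\infty=1$. Hence $\|\zeta^k\|^2\ge1/d_k$.

If $u_1=z\zeta^j$ with $z\in\mathbb C$, then induction in (6) gives
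$$u_t=\sum_{p\text{ odd}}b_p(t)\,z^p\zeta^{pj}$$
with real coefficients. Here $b_1(t)=\pi_1^{t-1}(\mu_j)$, and for $p\ge3$,
$$b_p(t+1)=-\mu_{pj}\sum_{i\le t}\eta_i\pi_{i+1}^t(\mu_{pj})F_p(i),\qquad F_p=\sum_{l=3}^pc_l\sum_{p_1+\dots+p_l=p}b_{p_1}\cdots b_{p_l},\tag{11}$$
where $l$ and all $p_i$ are odd. The terms of $F_p$ have different signs. The next lemma rules out cancellation by showing that $c_pb_1^p$ dominates.

**Lemma 5.** *Let $q\ge3$ be odd and $k=qj$. If $(j/a)^j\ge256q^5$, $\tau\mu_j\ge2$ and $\tau\mu_k\le\frac12$, then*
$$|b_q(T+1)|\ge\frac{\mu_k|c_q|}{16q\mu_j}.$$

**Proof.** Put $I_1=1/\mu_j$, and $I_p=\sum_{t\le T}\eta_t|F_p(t)|$ for $p\ge3$. By (7) and (11), for every odd $p$,
$$\max_{t\le T+1}|b_p(t)|\le\mu_{pj}I_p,\qquad\sum_{t\le T}\eta_t|b_p(t)|\le2I_p.\tag{12}$$
Let $\lambda=(a/j)^{j/2}<1$. By (5), $\mu_{pj}/\mu_j\le\lambda^{2(p-1)}$.

We prove by induction that $I_p\le(2/\sigma)^{p-1}/\mu_j$ for odd $p\le q$. This holds for $p=1$. For $p\ge3$, consider a product in $F_p$ with $l<p$ factors. Apply the second bound in (12) to a factor of smallest index, and the first bound to the others. For those other factors, the numbers $p_i-1$ sum to at least $(p-l)/2$. Thus
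$$\sum_{t\le T}\eta_t|b_{p_1}(t)\cdots b_{p_l}(t)|\le\frac2{\mu_j}\Big(\frac{2\lambda}\sigma\Big)^{p-l}.$$
There are at most $\binom{p-1}{p-l}\le q^{p-l}$ such products, and $|c_l|\le(q\sigma)^{p-l}|c_p|$ by Lemma 1. Since $p-l$ is even and $(2q^2\lambda)^2\le1/(64q)$,
$$\sum_{t\le T}\eta_t|F_p(t)-c_pb_1(t)^p|\le\frac{2|c_p|}{\mu_j}\sum_{h\ge1}(2q^2\lambda)^{2h}\le\frac{|c_p|}{16q\mu_j}.\tag{13}$$
Also $\sum_t\eta_tb_1(t)^p\le2/\mu_j$. Hence $I_p\le3|c_p|/\mu_j\le(2/\sigma)^{p-1}/\mu_j$, which closes the induction.

Finally, $b_1(t)^q\ge1-q\mu_j(\tau_t-1)\ge\frac12$ as long as $\tau_t-1\le1/(2q\mu_j)$. Since $\tau-1\ge1/\mu_j$, it follows that
$$\sum_{t\le T}\eta_tb_1(t)^q\ge\frac1{4q\mu_j}.$$
All factors $\pi_{i+1}^T(\mu_k)$ lie in $[\frac12,1]$. Therefore (11) and (13) give $|b_q(T+1)|\ge\mu_k|c_q|\mu_j^{-1}\big(\frac1{8q}-\frac1{16q}\big)$. □

We now pass from this complex solution to a real target.

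**Proposition 2.** *Let $r>1$ and fix $\delta\in(0,1]$. For large $\tau$ and every $\sigma\ge\sigma_0$, there are $f_\rho\in\delta\mathcal F$ and an integer $k\ge\ell$ such that*
$$\|u_{T+1}\|\ge\Big|\int u_{T+1}\operatorname{Re}\zeta^k\,d\rho_{\mathcal X}\Big|\ge\tau^{-r}e^{H-o(H+\ell)}.$$

**Proof.** First suppose that $\log\sigma\le\Lambda$. Put
$$S=\max\{\log\sigma,\log^2\ell\},\qquad j=\lceil S/r\rceil.$$
Choose an odd $q$ such that $k=qj\in[\ell+1,\ell+1+2j]$. Then $j=O(\ell^{1-1/r})$ and $q=O(\ell/\log^2\ell)$, so
$$(j+q)\log\ell=o(\ell).\tag{14}$$
Since $(\log^2\ell)/r\le j=o(\ell)$, the hypotheses of Lemma 5 hold for large $\tau$.

Let $\kappa=\delta R\mu_j^r/2$, and define
$$u_1=z\kappa(\zeta^j+\bar\zeta^j),\qquad G(z)=\int u_{T+1}\operatorname{Re}\zeta^k\,d\rho_{\mathcal X}.$$
The function $G$ is entire and real on $\mathbb R$. For $z\in[-1,1]$, the function $u_1$ is a real target in $\delta\mathcal F$.

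To find the coefficient $G_q$ of $z^q$ in $G$, start (6) from $z_1\zeta^j+z_2\bar\zeta^j$. The iteration commutes with rotations. Hence the rotation $\zeta\mapsto e^{\mathrm i\varphi}\zeta$ multiplies the coefficient of $z_1^pz_2^{p'}$ in $u_{T+1}$ by $e^{\mathrm ij(p-p')\varphi}$. Among the terms with $p+p'=q$, only those with $(p,p')=(q,0)$ or $(0,q)$ can have a nonzero integral against $\operatorname{Re}\zeta^k$. Their coefficients are $b_q(T+1)\zeta^k$ and its conjugate. By Lemmas 1 and 5,
$$|G_q|=\kappa^q\,|b_q(T+1)|\,\|\zeta^k\|^2\ge\ell^{-Cq}\sigma^{1-q}\mu_k\mu_j^{rq}.\tag{15}$$

For $|z|\le\varrho:=48\sigma e^j$ and large $\tau$, (5) gives $|u_1|_1\le\varrho R\omega_j\mu_j^r\le\sigma/12$. Thus $|G(z)|\le\sigma/6$ by Lemma 4. Cauchy's estimate and Lemma 3 yield
$$|G_q|\le48^\nu\max_{[-1,1]}|G|+\sigma^{1-\nu}e^{-j\nu}.$$
By (5) and (15), $|G_q|\ge\sigma^{1-q}e^{-Ck\log\ell}$. If $\nu=\lceil C_1q\log\ell\rceil$ with a sufficiently large constant $C_1$, the last term above is therefore at most $|G_q|/2$. Consequently,
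$$\max_{[-1,1]}|G|\ge\ell^{-Cq}|G_q|.\tag{16}$$

Now use (5), (14), (15) and $q\log\sigma\le rk$ to obtain
$$\begin{aligned}\log\max_{[-1,1]}|G|&\ge-\log\tau-rk-rk\log\frac j{ea}-o(\ell)\\&=-\log\tau-r\ell\log\frac S{ra}-o(\ell)\\&=-r\log\tau+r\ell\log\frac\Lambda S-o(\ell).\end{aligned}$$
The last step uses $(r-1)\log\tau=r\ell\log(\Lambda/(ra))$. If $S=\log\sigma$, then $r\ell\log(\Lambda/S)=H$. Otherwise, both of these quantities equal $(r-1+o(1))\log\tau$. This proves the claim when $\log\sigma\le\Lambda$.

If $\log\sigma>\Lambda$, then $H=0$. Take $q=1$ and $j=k=\lceil\ell\rceil+1$. Now $b_1(T+1)\ge\frac12$, so $|G_1|\ge\kappa/(2d_k)\ge\ell^{-C}\tau^{-r}$. The derivation of (16) applies unchanged and finishes the proof. □

### 4.4. Error Decomposition and the Sample Error

We decompose the error as
$$\bar f_{T+1,D}-f_\rho=\bar\Delta_{T+1}-u_{T+1},\qquad\bar\Delta_t:=\bar f_{t,D}-f_t.\tag{17}$$

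**Proposition 3.** *Assume (2), and let $T$ be bounded by a fixed power of $N$. For large $N$ and every $f_\rho\in\mathcal F$, with confidence $1-N^{-2}$,*
$$\|\bar\Delta_{T+1}\|+\tau^{-1/2}\|\bar\Delta_{T+1}\|_K\le N^{-1/2+o(1)},$$
*where the $o(1)$ term is uniform over $\mathcal F$.*

**Proof.** Introduce the Hilbert norms
$$|v|_*^2=\sum_k\frac{\|P_kv\|^2}{\omega_k^2\mu_k^2},\qquad|g|_\circ^2=\sum_k\omega_k^2\|P_kg\|^2.$$
Since $\sum_kd_k/\omega_k^2\le1$, we have $|K_x|_*\le1$ and $|g(x)|\le|g|_\circ\le|g|_1$. Thus $g\mapsto g(x)K_x$ has Hilbert–Schmidt norm at most one from $|\cdot|_\circ$ to $|\cdot|_*$. By (7),
$$\|P_k(\mathcal Sv)_{t+1}\|\le\omega_k\min\{2,\tau\mu_k\}\max_{i\le t}|v_i|_*.\tag{18}$$
Hence $[\mathcal Sv]_{1,0}\le\Omega\max_{i\le T}|v_i|_*$, where $\Omega=1+\sum_k\omega_k^2\min\{2,\tau\mu_k\}\le(\log N)^C$.

On one machine, with sums taken over its sample, define
$$V_t=\frac1n\sum_i\phi_\sigma'(\xi_i+u_t(x_i))K_{x_i}-L_K\psi(u_t),$$
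$$W_tg=\frac1n\sum_i\phi_\sigma''(\xi_i+u_t(x_i))g(x_i)K_{x_i}-L_K(\psi'(u_t)g).$$
Both are centered, because $u_t$ is deterministic. We have $\|u_t\|_\infty\le C$, $|\phi_\sigma'(y)|\le\min\{|y|,\sigma\}$, $|\phi_\sigma''|\le1$ and $|\phi_\sigma'''|\le2$.

Pinelis' inequality [14] states that the mean of $n$ independent centered Hilbert space variables of norm at most $B$ has norm at most $B\sqrt{2y/n}$ with probability at least $1-2e^{-y}$. Let a bar denote the average over machines. A union bound shows that, with confidence $1-N^{-2}$, on all machines and for all $t\le T$,
$$|V_t|_*\le\frac{B_N}{\sqrt n},\qquad\|W_t\|_{\rm HS}\le\frac{B_N}{\sqrt n},\qquad|\bar V_t|_*\le\frac{B_N}{\sqrt N}.$$
Here $B_N=C(1+\min\{\sigma,\|\xi\|_\infty\})\sqrt{\log N}=N^{o(1)}$ by (2). We work on this event.

Let $\Delta_t=f_{t,D_l}-f_t$. Taylor's formula applied to $\phi_\sigma'(\xi_i+u_t(x_i)-\Delta_t(x_i))$ gives
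$$\Delta=\mathcal S(V+E)-\mathcal SL_K\big(Q'(u)\Delta\big),\qquad|E_t|_*\le\|W_t\|_{\rm HS}|\Delta_t|_1+|\Delta_t|_1^2,\tag{19}$$
where $E_t$ is the sum of $-W_t\Delta_t$ and the second order remainder. By Lemmas 1, 2 and 4, $[Q'(u)]_{1,0}\le C\sigma^{-2}\le\frac1{18}$. The norm $[\Delta]_{1,0}$ is finite by (5). Applying Lemma 2 up to time $t+1$ and absorbing the term containing $Q'(u)$, we get
$$|\Delta_{t+1}|_1\le2\Omega\max_{i\le t}|V_i+E_i|_*.$$
For large $N$, we have $20\Omega^2B_N\le\sqrt n$. Induction on $t$ then gives
$$|\Delta_t|_1\le4\Omega B_N/\sqrt n,\qquad|E_t|_*\le20\Omega^2B_N^2/n.\tag{20}$$

The multiplier $Q'(u)$ is the same on all machines. The identity in (19) therefore also holds for $\bar\Delta,\bar V,\bar E$. Since $n\ge\sqrt N$,
$$[\bar\Delta]_{1,0}\le2\Omega\Big(\frac{B_N}{\sqrt N}+\frac{20\Omega^2B_N^2}n\Big)\le N^{-1/2+o(1)}.$$
This proves the $L^2$ bound.

Since $|L_Kg|_*\le\|g\|$, (18) and the averaged identity give $\|P_k\bar\Delta_{T+1}\|\le\omega_k\min\{2,\tau\mu_k\}N^{-1/2+o(1)}$ for all $k$. The bound in $\mathcal H_K$ follows from $\|f\|_K^2=\sum_k\mu_k^{-1}\|P_kf\|^2$ and
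$$\sum_k\omega_k\mu_k^{-1/2}\min\{2,\tau\mu_k\}\le\sqrt\tau\sum_k\omega_k\min\{2,\sqrt{\tau\mu_k}\}\le\sqrt\tau\,(\log N)^C.\qquad\square$$

### 4.5. Proofs

**Proof of Theorem 2.** Combine Propositions 1 and 2. □

**Proof of Theorem 1.** Here $\tau\asymp N^{1/(2r+s)}$, so $\ell\sim\log N/((2r+s)\log\log N)$, and $\Lambda\sim\Lambda_N$ when $r>1$. Since $s>0$, the sample error in Proposition 3 is $o(\tau^{-r})$. Part (i) follows from (17) and Proposition 1. Under the hypothesis of part (ii), $H\ge c\ell$ for large $N$, so (3) follows from (17) and Proposition 2. □

**Proof of Corollary 1.** Now $\tau\asymp N^\beta$ and $H=(r-r_\alpha+o(1))\log\tau$. Part (i) follows from Theorem 2 and Proposition 3.

For the upper bound in (ii), split $u_{T+1}$ at degree $\ell$. For $k\le\ell$, we have $\mu_k\ge\tau^{-1-o(1)}$. For $k>\ell$, we have $\mu_k\le1/\tau$, and (6) gives $\|P_ku_{T+1}\|\le\|P_kf_\rho\|+\mu_kJ_k$. By Proposition 1,
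$$\|u_{T+1}\|_K\le\tau^{1/2+o(1)}\|u_{T+1}\|+\tau^{1/2-r}(R+\Sigma)\le\tau^{1/2-r_\alpha+o(1)}.$$
Proposition 3 adds at most $N^{(\beta-1)/2+o(1)}$.

For the lower bound, we use $\|f\|_K\ge\sqrt\tau\,|\int f\operatorname{Re}\zeta^k\,d\rho_{\mathcal X}|$ for $k\ge\ell$. If $\beta<1/(2r_\alpha)$, Propositions 2 and 3 give the lower bound $\tau^{1/2-r_\alpha-o(1)}$.

If $\beta\ge1/(2r_\alpha)$, take $f_\rho=0$ and $k=\lceil\ell\rceil+1$. Then $u_t=0$, and (19) and (20) give, with confidence $1-N^{-2}$,
$$\int\bar f_{T+1,D}\operatorname{Re}\zeta^k\,d\rho_{\mathcal X}=\Theta\Big(\frac1N\sum_{i=1}^N\phi_\sigma'(\xi_i)\operatorname{Re}\zeta^k(x_i)+O(N^{o(1)}/n)\Big),$$
where $\Theta=\sum_i\eta_i\mu_k\pi_{i+1}^T(\mu_k)\ge(\tau-1)\mu_k/2=N^{-o(1)}$. The summands are i.i.d., centered and bounded by $N^{o(1)}$. Their variance is at least $\mathbb E[\phi_{\sigma_0}'(\xi)^2]/(2d_k)=N^{-o(1)}$. By Lyapunov's central limit theorem, their mean has absolute value at least $N^{-1/2-o(1)}$ with probability tending to one. It dominates the remainder because $n\ge N^{1/2+\epsilon}$. This gives the lower bound $N^{(\beta-1)/2-o(1)}$. □

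**Proof of Corollary 2.** For a real function $f$, let $U_N(f)=\tau^r\|u_{T+1}\|$, where $u_1=f$ and the parameters correspond to sample size $N$. This functional is continuous on $L^2_{\rho_{\mathcal X}}$, since $|\psi'|\le1$ on $\mathbb R$. Write $H_N$ for the corresponding value of $H$, and recall that $H_N\ge c\ell$.

We first show that, for large $N$, all $f,g\in2\mathcal F$, all $b\ge0$ and every $E\subset[-1,1]$ of measure at least $\frac12$,
$$\sup_{z\in E}U_N(f+zg)\le e^{bH_N}\quad\Longrightarrow\quad\max_{z\in[-1,1]}U_N(f+zg)\le e^{(b+0.1)H_N}.\tag{21}$$
For complex $|z|\le\sqrt\sigma$, we have $|f+zg|_1\le\sigma/12$ by the choice of $\sigma_0$. Apply Lemmas 3 and 4 to $G(z)=\int u_{T+1}h\,d\rho_{\mathcal X}$, where $u_1=f+zg$ and $h$ is any real function of norm one. With $\varrho=\sqrt\sigma$ and $\nu=\lceil2r\log\tau/\log\sigma\rceil+2$, this gives
$$\max_{z\in[-1,1]}U_N(f+zg)\le48^\nu\Big(1+\sup_{z\in E}U_N(f+zg)\Big).$$
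It remains to check that $2\cdot48^\nu\le e^{H_N/10}$. If $\log\sigma\ge\log^2\ell$, this follows from $\nu=o(\ell)$. Otherwise, $H_N\sim(r-1)\log\tau$, and it suffices to take $\log\sigma_0\ge100r/(r-1)$. This proves (21).

We construct the target inductively, starting from $g_0=0$. Given $g_{i-1}\in\mathcal F$ and $0<\delta_i\le2^{-i}$, Proposition 2 supplies a large $N_i>N_{i-1}$ and $h_i\in\delta_i\mathcal F$ with $U_{N_i}(h_i)>e^{0.9H_{N_i}}$. Apply (21) to the line $(1-z)g_{i-1}+zh_i$ with $E=[0,\frac12]$. There is $z_i\in[0,\frac12]$ such that
$$U_{N_i}\big((1-z_i)g_i\big)>e^{0.8H_{N_i}},\qquad g_i:=g_{i-1}+\frac{z_i}{1-z_i}h_i.$$
Since $\sum_i\delta_i\le1$, all $g_i$ and their limit $g$ belong to $\mathcal F$. By continuity, the later numbers $\delta_{i+1},\delta_{i+2},\dots$ can be chosen so small that this strict inequality remains true with $g$ in place of $g_i$.

A second application of (21) shows that each set
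$$\{z\in[-1,1]:U_{N_i}(zg)>e^{0.7H_{N_i}}\}$$
has measure at least $\frac32$. Hence some $z$ belongs to infinitely many of these sets. Take $f_\rho=zg$. By Proposition 3 and the Borel–Cantelli lemma, $\|\bar\Delta_{T+1}\|=o(\tau^{-r})$ almost surely. The conclusion follows from (17). □
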